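# The largest convergence ball in the max norm under Hölder continuity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a convergence ball any deterministic iterative method can guarantee for a nonlinear equation in a real space $C(K)$. The operator is only known to be defined on the ball, and its derivative satisfies a center-Hölder condition with known exponent $p$ and constant $L_0$. The supremum of the possible radii is $L_0^{-1/p}$, the radius within which the condition makes the derivative invertible. Every smaller radius is reached by a method that stays in the ball and ends with the deformed Halley iteration. Its number of evaluations for a given accuracy has a very large bound, but one that is independent of $K$. For finite systems and Urysohn integral equations, the same radii are reached by shrinking the Newton correction pointwise, at Newton's cost per step. Among finite-dimensional normed spaces, only the max norm allows these radii for all $p$ under the center condition alone.

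**Keywords:** convergence ball, local convergence, deformed Halley method, max norm, mesh independence.

**2010 MSC:** 65J15, 65H10, 47J25, 65Y20.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be Fréchet-differentiable. We wish to approximate a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

A local convergence theorem says how far from $x^*$ an iteration may start. Argyros and George [3] proved such a theorem for the deformed Halley method (DHM), which originates in [15]. With parameters $\alpha\in\mathbb R$ and $\lambda\in(0,1]$, it reads

$$\begin{aligned}
d_n&=F'(x_n)^{-1}F(x_n),\\
H_n&=\lambda^{-1}F'(x_n)^{-1}\,[F'(x_n+\lambda\alpha d_n)-F'(x_n)],\\
x_{n+1}&=x_n-(I-\tfrac12H_n)^{-1}d_n .
\end{aligned}\tag{1.2}$$

Their conditions on $F$ involve only the first derivative. For some $p\in(0,1]$ and all $x,y\in D$:

$(\mathcal C_1)$ $F(x^*)=0$, and $F'(x^*)$ has a bounded inverse;

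$(\mathcal C_2)$ $\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|^p$;

$(\mathcal C_3)$ $\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|^p$;

$(\mathcal C_4)$ $\|F'(x^*)^{-1}F'(x)\|\le M$.

Here $L\ge L_0>0$ and $M\ge1$. We allow $L=\infty$ or $M=\infty$, meaning that the corresponding condition is dropped. We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls.

The radius obtained for DHM in [3] is smaller than the radius

$$r_1=\Big(\frac{1+p}{(1+p)L_0+L}\Big)^{1/p}$$

known for Newton's method [2]. In [3, Remark 2.2(c)], no choice of the parameters is expected to reverse this. It is then natural to ask how large a ball these conditions allow when the method may be chosen freely.

The classical sharpness results concern a fixed method. For $p=1$ and $L=L_0$, Newton's radius $2/(3L)$ is due to Rheinboldt [11] and to Traub and Woźniakowski [12], and it is best possible for that iteration. Wang [14], Huang [8] and Ferreira [7] found optimal radii for Newton's method under majorant and Hölder-type conditions. Interpolatory iterations, which use higher derivatives, are studied in [13]. Step-length rules that enlarge the convergence domain, under conditions on the initial residual, are given in [10].

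To compare all methods we use the following definitions. A *method* is a deterministic rule that generates a sequence of points starting with $x_0$. Auxiliary evaluation points count as members of the sequence. Each point may depend on the spaces, on the numbers $p,L_0,L,M,r$, on the earlier points, and on the germs of $F$ at those points. Thus memory and derivatives of every order are allowed.

A radius $r$ is *attainable* if some method has the following property. For every $F$ satisfying $(\mathcal C_1)$–$(\mathcal C_4)$ with $\overline U(x^*,r)\subseteq D$, and every $x_0\in U(x^*,r)$, the generated points lie in $D$ and converge to $x^*$. Set

$$r_0=L_0^{-1/p}.$$

We answer the question for the space $X=C(K)$ of real continuous functions on a compact Hausdorff space. This includes $C[0,1]$, $L^\infty[0,1]$, and $\mathbb R^N$ with the max norm, which we denote by $\ell^\infty_N$.

* **In $C(K)$ every $r<r_0$ is attainable, and no $r>r_0$ is**, whatever $L$ and $M$ are (Corollary 2.3 and Theorem 3.2). The ratio $r_0/r_1$ is at least $3/2$ and tends to infinity with $L/L_0$.
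* For $r<r_0$, the number of evaluations needed for a given accuracy is bounded independently of $K$. For $r>r_0$ and $L=M=\infty$, no such bound exists even for operators defined on the whole space (Theorem 3.2).
* If the Newton map sends the ball into a compact set, a one-line modification of Newton's method works for every $r<r_0$ (Theorem 2.4).
* In every finite-dimensional space not isometric to $\ell^\infty_N$, radii just below $r_0$ are unattainable when $L=M=\infty$ and $p$ is small (Theorem 3.3).

The following example shows the difficulty. On $\ell^\infty_2$ let

$$F(s,t)=(s-s^2/2,\ t-s^2/2). \tag{1.3}$$

Here $x^*=0$ and $p=L_0=L=1$, so $r_1=2/3$ and $r_0=1$. At $x_0=(0.9,-0.9)$ the Newton correction is $d_0=(4.95,\,3.15)$. Hence $\|x_0-\theta d_0\|>\|x_0\|$ for every real $\theta\ne0$. No step length reduces the error, and the direction itself must change.

On any ball of radius less than $r_0$ about $x^*$, the map $x\mapsto x-F'(x^*)^{-1}F(x)$ is a contraction. It cannot be evaluated, because $F'(x^*)$ is unknown. In the max norm, however, the Newton correction reveals the sign of $F'(x^*)^{-1}F(x)$ wherever that correction is nearly maximal in modulus. Both of our methods rest on this observation.

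Three familiar ideas enter the proofs. Steering a running average by feedback goes back to Blackwell [5]. Partial updates of a max-norm contraction are the basis of asynchronous relaxation [4, 6]. The negative results use indistinguishable problems, as is standard in complexity theory [9].

Section 2 contains the methods and their convergence analysis. Section 3 proves optimality, and Section 4 gives examples.

## 2. Local convergence

Throughout this section $X=C(K)$. Products and inequalities of functions are pointwise, and numbers are identified with constant functions. For $v\in X$ and $\tau\ge0$ define

$$v_+=\max\{v,0\},\qquad [v]_\tau=\max\{-\tau,\min\{v,\tau\}\},\qquad S_\tau(v)=v-[v]_\tau .$$

Thus $S_\tau$ is the usual soft thresholding. All three operations preserve continuity.

The main construction needs less than $(\mathcal C_2)$. Suppose that $F(x^*)=0$, that $\overline U(x^*,r)\subseteq D$, and that there are $q\in(0,1)$ and an isomorphism $A:X\to Y$ such that

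$$\|A^{-1}F'(x)-I\|\le q\qquad\text{for each }x\in\overline U(x^*,r). \tag{2.1}$$

The method will use $q$ and $r$, but not $A$. Under $(\mathcal C_1)$ and $(\mathcal C_2)$, condition (2.1) holds for each $r<r_0$, with $A=F'(x^*)$ and $q=L_0r^p$.

Put $G=A^{-1}F$. By the mean value inequality, $x\mapsto x-G(x)$ is $q$-Lipschitz on the ball. Fix $x_0\in\overline U(x^*,r)$. The operator $J=G'(x_0)$ is invertible by the Banach lemma, and the map

$$f(x)=F'(x_0)^{-1}F(x)=J^{-1}G(x)$$

is computable. For $v\in X$ and $x\in\overline U(x^*,r)$ we have

$$\|Jv-v\|\le q\|v\|,\qquad \|Jf(x)-(x-x^*)\|\le q\|x-x^*\|. \tag{2.2}$$

Define the parameters

$$\Delta=1-q,\qquad m=\Big\lceil\frac1\Delta\ln\frac{16}{\Delta^2}\Big\rceil,\qquad T=\Big\lceil\frac{32m}{\Delta^2}\Big\rceil. \tag{2.3}$$

For a given $\delta\in(0,r]$ and $k=0,\dots,m$, let

$$B_k=\Big(\frac{2q^k}{\Delta}+\frac\Delta8\Big)\delta,\qquad \varepsilon_k=\frac{2k\delta}{T},\qquad \beta_k=qB_k+\varepsilon_k .$$

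We have $m\ge3$, $m\ge2/\Delta$ and $B_k\le3\delta/\Delta$. Hence $2k\delta+B_k+3\delta\le4m\delta$ for $k<m$. Moreover, $B_{k+1}=qB_k+\Delta^2\delta/8$ and $q^m\le e^{-m\Delta}\le\Delta^2/16$. Consequently

$$\beta_k+\frac{B_k+3\delta}{T}\le B_{k+1}\quad(k<m),\qquad B_m\le\frac{\Delta\delta}4. \tag{2.4}$$

Call a triple $(l,u,\sigma)\in X^3$ *admissible* if

$$l\le x^*\le u\le l+2\delta,\qquad \|\sigma\|\le2 .$$

We define procedures $\Phi_0,\dots,\Phi_m$, each of which maps an admissible triple to a pair $(x,v)\in X^2$. The functions $l$ and $u$ enclose the solution. The function $\sigma$ asks for $Jv$ to be negative where $\sigma\le-1$ and positive where $\sigma\ge1$. Where such a request visibly fails, the enclosure is tightened.

**Procedure $\Phi_0(l,u,\sigma)$.** Return

$$x=\frac{l+u}2+[\sigma]_1\Big(\delta-\frac{u-l}2\Big),\qquad v=f(x).$$

**Procedure $\Phi_{k+1}(l,u,\sigma)$.** Set $l_0=l$, $u_0=u$ and $s_0=0$. For $t=0,\dots,T-1$ compute

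$$\begin{aligned}
\sigma_t&=\big[\sigma-\tfrac4\delta S_{t\beta_k}(s_t)\big]_2,\\
(x^{(t)},v_t)&=\Phi_k(l_t,u_t,\sigma_t),\\
u_{t+1}&=u_t-(-1-\sigma_t)_+\,(v_t-\beta_k)_+,\\
l_{t+1}&=l_t+(\sigma_t-1)_+\,(-v_t-\beta_k)_+,\\
s_{t+1}&=s_t+v_t .
\end{aligned}\tag{2.5}$$

Return $x=\frac1T\sum_{t<T}x^{(t)}$ and $v=s_T/T$. All variables are local to the call in which they occur.

The next lemma shows that each level reduces the bound on $\|v\|$, while losing almost none of the control over the sign of $Jv$.

**Lemma 2.1.** *Suppose that (2.2) holds. Let $0\le k\le m$ and let $(l,u,\sigma)$ be admissible. Then $(x,v)=\Phi_k(l,u,\sigma)$ is well defined, and the following hold.*

*(i) The procedure evaluates $f$ at $T^k$ points $z$, counted with repetition. All of them lie in $\overline U(x^*,\delta)$, and $(x,v)$ is the mean of the pairs $(z,f(z))$.*

*(ii) $\|v\|\le B_k$.*

*(iii) At points where $\sigma\le-1$ we have $Jv\le u-x^*+\varepsilon_k$. At points where $\sigma\ge1$ we have $Jv\ge l-x^*-\varepsilon_k$.*

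*Proof.* By (2.2) and the linearity of $J$, assertion (i) implies

$$\|Jv-(x-x^*)\|\le q\delta,\qquad \|Jv\|\le2\delta. \tag{2.6}$$

We argue by induction on $k$.

Let $k=0$. Since $u-l\le2\delta$, we have $u-\delta\le x\le l+\delta$. Hence $|x-x^*|\le\delta$, which gives (i). Then $\|v\|\le\|Jv\|/(1-q)\le2\delta/\Delta$, which gives (ii). Where $\sigma\le-1$ we have $x=u-\delta$, so (2.6) yields $Jv\le u-x^*$. Where $\sigma\ge1$ we have $x=l+\delta$, so $Jv\ge l-x^*$. This proves (iii).

Assume the lemma for some $k<m$, and consider (2.5).

*Proof of (i).* The triple $(l_0,u_0,\sigma_0)$ is admissible. Suppose that $(l_t,u_t,\sigma_t)$ is. At a point where $\sigma_t\le-1$, the induction hypothesis and (2.2) give

$$v_t\le Jv_t+qB_k\le u_t-x^*+\beta_k .$$

So $(v_t-\beta_k)_+\le u_t-x^*$ there. The factor $(-1-\sigma_t)_+$ lies in $[0,1]$ and vanishes at all other points. Therefore $x^*\le u_{t+1}\le u_t$ on $K$. Symmetrically, $l_t\le l_{t+1}\le x^*$. Thus every call of $\Phi_k$ receives an admissible triple, and (i) follows.

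*Proof of (ii).* Fix $\xi\in K$ and put $a_t=s_t(\xi)-t\beta_k$. If $t<T$ and $a_t\ge\delta$, then $S_{t\beta_k}(s_t)(\xi)\ge\delta$, so $\sigma_t(\xi)=-2$. In that case

$$a_{t+1}-a_t=v_t(\xi)-\beta_k\le u_t(\xi)-u_{t+1}(\xi). \tag{2.7}$$

Let $j\le T$ be the largest index with $a_j<\delta$. It exists because $a_0=0$. If $j<T$, then $a_{j+1}\le\delta+B_k$, and summing (2.7) over $j<t<T$ gives

$$a_T\le\delta+B_k+u_{j+1}(\xi)-u_T(\xi)\le B_k+3\delta .$$

The last bound also holds if $j=T$. By (2.4),

$$v(\xi)=\beta_k+a_T/T\le B_{k+1}.$$

The same argument with $-s_t$ and $l_t$ gives $v(\xi)\ge-B_{k+1}$.

*Proof of (iii).* Fix $\xi$ with $\sigma(\xi)\le-1$. Put

$$w_t=(Js_t)(\xi),\qquad \gamma=u(\xi)-x^*(\xi)+\varepsilon_k\ge0 .$$

Suppose that $w_t\ge0$. Since $\|s_t\|\le tB_k$, estimate (2.2) gives $s_t(\xi)\ge-tqB_k\ge-t\beta_k$. Hence $S_{t\beta_k}(s_t)(\xi)\ge0$ and $\sigma_t(\xi)\le\sigma(\xi)\le-1$. The induction hypothesis and $u_t\le u$ now give $w_{t+1}\le w_t+\gamma$.

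If instead $w_t<0$, then $w_{t+1}\le2\delta$ by (2.6), applied to $v_t$.

Together the two cases give $w_t\le2\delta+t\gamma$ for all $t\le T$. Therefore

$$(Jv)(\xi)=\frac{w_T}T\le\gamma+\frac{2\delta}T=u(\xi)-x^*(\xi)+\varepsilon_{k+1}.$$

The case $\sigma(\xi)\ge1$ is symmetric. $\square$

We can now state the main convergence result.

**Theorem 2.2.** *Let $X=C(K)$. Suppose that $F(x^*)=0$, that $\overline U(x^*,r)\subseteq D$, and that (2.1) holds. Let $x_0\in\overline U(x^*,r)$ and put*

$$\delta_n=\Big(\frac{1+q}2\Big)^nr .$$

*Let $x_{n+1}$ be the first component of $\Phi_m(x_n-\delta_n,\,x_n+\delta_n,\,0)$, computed with $\delta=\delta_n$. Then the sequence is well defined and*

$$\|x_n-x^*\|\le\delta_n\qquad\text{for each }n=0,1,2,\dots$$

*Step $n$ uses $T^m$ values of $F$, all at points of $\overline U(x^*,\delta_n)$. This number depends only on $q$. The derivative is evaluated only at $x_0$.*

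*Proof.* If $\|x_n-x^*\|\le\delta_n$, the triple is admissible. Let $(x_{n+1},v)$ be the output. Lemma 2.1, (2.6) and (2.4) give

$$\|x_{n+1}-x^*\|\le\|Jv\|+q\delta_n\le2B_m+q\delta_n\le\Big(\frac\Delta2+q\Big)\delta_n=\delta_{n+1}.$$

The remaining assertions follow from Lemma 2.1(i) and the definition of $f$. $\square$

**Corollary 2.3.** *Let $X=C(K)$. Suppose that $(\mathcal C_1)$ and $(\mathcal C_2)$ hold, that $r<r_0$, and that $x_0\in\overline U(x^*,r)\subseteq D$. For any $\alpha\in\mathbb R$ and $\lambda\in(0,1]$ put*

$$b=1+3|\alpha|,\qquad \bar r=\frac1b\min\Big\{r,\Big(\frac{\lambda}{32L_0}\Big)^{1/p}\Big\}.$$

*Run the method of Theorem 2.2, with $q=L_0r^p$, until $\delta_n\le\bar r$, and then continue with DHM. All evaluation points lie in $\overline U(x^*,r)$ and converge to $x^*$. The DHM steps satisfy*

$$\frac{\|x_{n+1}-x^*\|}{\bar r}\le\frac12\Big(\frac{\|x_n-x^*\|}{\bar r}\Big)^{1+p}. \tag{2.8}$$

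*In particular, every $r<r_0$ is attainable. As $\epsilon\to0$, an error of at most $\epsilon$ is reached with $O(\log\log(1/\epsilon))$ evaluations, uniformly in $K$ and $F$.*

*Proof.* Only the DHM steps remain to be checked. Write $\omega(t)=L_0t^p$ and $e=x_n-x^*$, and suppose that $\rho=\|e\|\le\bar r$. Then $\omega(b\rho)\le\lambda/32$, and so $\|G'(x_n)^{-1}\|\le2$.

Both $G(x_n)$ and $G'(x_n)e$ lie within $\omega(\rho)\rho$ of $e$. Since

$$e-d_n=G'(x_n)^{-1}\big(G'(x_n)e-G(x_n)\big), \tag{2.9}$$

we obtain $\|e-d_n\|\le4\omega(\rho)\rho$ and $\|d_n\|\le3\rho$.

The point $x_n+\lambda\alpha d_n$ therefore lies within $b\rho\le r$ of $x^*$. By $(\mathcal C_2)$, $\|H_n\|\le4\omega(b\rho)/\lambda\le1/8$. Hence $I-\frac12H_n$ is invertible, and its inverse differs from $I$ by at most $\|H_n\|$. It follows that

$$\|x_{n+1}-x^*\|\le\|e-d_n\|+\|H_n\|\|d_n\|\le\frac{16}\lambda\,\omega(b\rho)\rho\le\frac12\Big(\frac\rho{\bar r}\Big)^p\rho .$$

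This is (2.8), and induction completes the proof. $\square$

Under a compactness assumption, a much simpler method reaches the same radii.

**Theorem 2.4.** *Let $X=C(K)$. Suppose that $(\mathcal C_1)$ and $(\mathcal C_2)$ hold, that $r<r_0$, and that $\overline U(x^*,r)\subseteq D$. Suppose also that*

$$\{x-F'(x)^{-1}F(x):\ x\in\overline U(x^*,r)\}\ \text{ is relatively compact.} \tag{2.10}$$

*Put $q=L_0r^p$ and $c=(1+q)/(1-q)$. For $x_0\in\overline U(x^*,r)$ define*

$$\begin{aligned}
d_n&=F'(x_n)^{-1}F(x_n),\\
q_n&=\min\{q,\ L_0(c\|d_n\|)^p\},\\
x_{n+1}&=x_n-S_{q_n\|d_n\|}(d_n).
\end{aligned}\tag{2.11}$$

*Then the sequence is well defined, the errors $\|x_n-x^*\|$ are nonincreasing, and $x_n\to x^*$. Moreover,*

$$\|x_{n+1}-x^*\|\le L_0\Big(\frac2{1-q}+c^{1+2p}\Big)\|x_n-x^*\|^{1+p}. \tag{2.12}$$

*Proof.* Let $P(x)=x-G(x)$. This is a $q$-contraction of the ball with fixed point $x^*$. Suppose that $x_n$ lies in the ball, and put

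$$e_n=x_n-x^*,\qquad y_n=x_n-d_n,\qquad \tau_n=q_n\|d_n\|.$$

From $G(x_n)=G'(x_n)d_n$ and $\|G(x_n)-e_n\|\le q\|e_n\|$ we get

$$c^{-1}\|e_n\|\le\|d_n\|\le c\|e_n\|. \tag{2.13}$$

Thus $\|G'(x_n)-I\|\le q_n$, and so $|G(x_n)-d_n|\le\tau_n$ on $K$.

The number $S_{\tau_n}(d_n)(\xi)$ is the point of $[d_n(\xi)-\tau_n,\,d_n(\xi)+\tau_n]$ nearest to zero. It therefore lies between $0$ and $G(x_n)(\xi)$. Equivalently,

$$x_{n+1}(\xi)\ \text{ lies between }\ x_n(\xi)\ \text{ and }\ P(x_n)(\xi). \tag{2.14}$$

Hence $\|e_{n+1}\|\le\|e_n\|$, and the sequence is well defined.

By (2.9), $\|y_n-x^*\|\le2L_0\|e_n\|^{1+p}/(1-q)$. By (2.13), $\|x_{n+1}-y_n\|\le\tau_n\le L_0c^{1+2p}\|e_n\|^{1+p}$. Adding these gives (2.12).

It remains to prove convergence. Since $x_{n+1}=\max\{y_n-\tau_n,\min\{x_n,y_n+\tau_n\}\}$, we have

$$|x_{n+1}(\xi)-x_{n+1}(\xi')|\le\max\{|x_n(\xi)-x_n(\xi')|,\ |y_n(\xi)-y_n(\xi')|\}.$$

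By (2.10) and the Arzelà–Ascoli theorem, $\{x_n\}$ is relatively compact. Let $Z$ be its set of limit points, and let $\Lambda$ be the diameter of $Z$.

Fix $\xi\in K$ and $\epsilon>0$. The set $P(Z)$ has diameter at most $q\Lambda$. So from some index on, $P(x_n)(\xi)$ lies in a fixed closed interval of length $q\Lambda+\epsilon$. By (2.14), if $x_n(\xi)$ enters this interval after that index, it stays there. If it never enters, it is monotone from that index on, and so it converges.

In both cases the limit points of $x_n(\xi)$ have diameter at most $q\Lambda+\epsilon$. Hence $\Lambda\le q\Lambda$, so $\Lambda=0$ and $\{x_n\}$ converges. Finally,

$$\|x_{n+1}-x_n\|=(1-q_n)\|d_n\|\ge(1-q)c^{-1}\|e_n\|,$$

so the limit is $x^*$. $\square$

**Remark 2.5.**

(a) Condition (2.10) is automatic in $\ell^\infty_N$, by (2.13). It also holds for Urysohn equations $F(x)=x-W(x)$ on $C[0,1]$, where
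$$W(x)(s)=\int_0^1\kappa(s,t,x(t))\,dt$$
and $\kappa$ and its partial derivative in the last variable are continuous. Indeed, the Newton point is $W(x)-W'(x)d$, with $x$ and the correction $d$ bounded. These functions are bounded and equicontinuous.

(b) The tail of the iteration in Corollary 2.3 is a DHM sequence. It therefore has whatever higher order DHM has for the given operator. Any other method with a known local radius can take its place. In $C(K)$, a high order need not cost anything in radius.

(c) Theorem 2.2 applies to every center condition $\|F'(x^*)^{-1}F'(x)-I\|\le\omega(\|x-x^*\|)$ with $\omega$ nondecreasing, and gives every radius with $\omega(r)<1$. In the notation of [7, Theorem 2], it replaces Newton's optimal radius $\rho$ by any number below the invertibility radius $\nu$, for operators on $C(K)$.

(d) Corollary 2.3 gives one cost bound for all max-norm discretizations that satisfy $(\mathcal C_2)$ with the same constants. In this sense it is mesh independent; compare [1] and [3, Remark 2.2(d)].

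(e) The bound is of theoretical interest only, since
$$T^m=\exp O\big(\Delta^{-1}\ln^2(2/\Delta)\big).$$
We do not claim that it is sharp. Method (2.11) is the one suited to computation, but we prove no bound on its number of steps that is uniform in $K$.

## 3. Optimality of the radius

Rescaling the unknown by $L_0^{1/p}$ reduces everything to $L_0=r_0=1$. We assume this in the proofs, and all our examples have $Y=X$. We need a standard cutoff function.

**Lemma 3.1.** *Let $X$ be finite-dimensional and let $\eta,\epsilon>0$. There is a $C^\infty$ function $\chi:X\to[0,1]$, equal to $1$ near $0$ and supported in $U(0,\eta)$, with the following property. For every linear $E:X\to X$, the derivative of $x\mapsto\chi(x)Ex$ has norm at most $(1+\epsilon)\|E\|$.*

*Proof.* Take a Euclidean norm $|\cdot|$. Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\chi(x)=\theta(\epsilon'\ln(|x|/\eta'))$ and $\chi(0)=1$. For small $\eta'$ and $\epsilon'$, the support condition holds and $\|x\|\|\chi'(x)\|\le\epsilon$. The product rule gives the estimate. $\square$

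**Theorem 3.2.** *Let $p\in(0,1]$ and $r>r_0$.*

*(a) The radius $r$ is not attainable in $C(K)$, for any nonempty $K$, even when $L=L_0$ and $M=1$.*

*(b) Let $X=\ell^\infty_N$, $x_0=0$ and $L=M=\infty$. For every method there is a $C^\infty$ operator $F$, satisfying $(\mathcal C_1)$ and $(\mathcal C_2)$ on $D=X$, such that $\|x_0-x^*\|<r$ and none of the first $N$ generated points is closer to $x^*$ than $x_0$.*

*Proof.* (a) Choose $\rho<r<r'$ with $r'-\rho<\rho-1$. Let

$$h(t)=\int_0^t(1-|s|^p)_+\,ds .$$

Define pointwise

$$F_\pm(x)=h(\rho\pm x)\qquad\text{on }D_\pm=U(\mp\rho,r').$$

We have $h(0)=0$, $h'(0)=1$, $|h'|\le1$ and $|h'(s)-h'(t)|\le|s-t|^p$. Hence $F_\pm$ satisfies $(\mathcal C_1)$–$(\mathcal C_4)$ with $x^*=\mp\rho$ and $L_0=L=M=1$. The starting point $x_0=0$ is allowed for both problems.

On the open set $D_+\cap D_-$ we have $\|x\|<r'-\rho<\rho-1$. Both operators are equal to the constant $h(1)$ there. By induction, a method that stays in the domain for both problems generates the same sequence for both. This sequence cannot converge to both $-\rho$ and $\rho$.

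(b) Fix $\rho\in(1,r)$. Run the method, telling it that $F$ is locally constant at its $i$th distinct point, with value the $i$th unit vector. Let $x_0,\dots,x_{N-1}$ be the first $N$ points, and let $a_1,\dots,a_k$ be the distinct ones in order of appearance.

For $0\le j<N$, choose coordinate $j+1$ of $x^*$ from $\{-\rho,\rho\}$ so that it differs from that coordinate of $x_j$ by at least $\rho$. Then

$$\|x_j-x^*\|\ge\rho=\|x_0-x^*\|\qquad(0\le j<N).$$

Choose $\eta\in(0,\rho-1)$ and $\epsilon>0$ so that the balls $U(a_i,\eta)$ are disjoint and $(\rho-\eta)^p\ge1+2\epsilon$. With $\chi$ from Lemma 3.1, put

$$G(x)=x-x^*+\sum_{i=1}^k\chi(x-a_i)\,\big(b_i-(x-a_i)\big).$$

Here the $b_i$ are chosen so that the vectors $a_i-x^*+b_i$ are linearly independent and $\|b_i\|\sup\|\chi'\|\le\epsilon$.

Outside the balls, $G(x)=x-x^*$. Inside them, $\|G'(x)-I\|\le1+2\epsilon\le\|x-x^*\|^p$. Near $a_i$, the map $G$ is the constant $a_i-x^*+b_i$.

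Choose an invertible matrix $A$ that sends these $k$ constants to the first $k$ unit vectors. Then $F=AG$ satisfies $(\mathcal C_1)$ and $(\mathcal C_2)$ and has exactly the announced germs. $\square$

The last theorem shows that the choice of norm is essential.

**Theorem 3.3.** *Let $X$ be a real normed space of dimension $N<\infty$ that is not linearly isometric to $\ell^\infty_N$, and let $L=M=\infty$. For every sufficiently small $p>0$ there is $r'<r_0$ such that no radius in $(r',r_0)$ is attainable. If $X$ is also strictly convex, this holds for every $p\in(0,1]$.*

*Proof.* Write $\Omega(t)=t^{1+p}/(1+p)$.

*Step 1: problems with the same germ.* Let $d\ne0$, and let $e$ have norm $\rho\in(0,1)$. Suppose that

$$\|e-d\|<\Omega(\rho)+\rho^p\|d\|. \tag{3.1}$$

We construct a smooth $F$ that satisfies $(\mathcal C_1)$ and $(\mathcal C_2)$ on $X$, has the solution $x^*=-e$, and equals $d+x$ near $x=0$.

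By (3.1), some $g$ on the segment from $e$ to $d$ satisfies $\|g-e\|<\Omega(\rho)$ and $\|g-d\|<\rho^p\|d\|$. Take a functional $\varphi$ of norm one with $\varphi(d)=\|d\|$, and put

$$Jx=x+\frac{\varphi(x)}{\|d\|}(g-d).$$

Then $Jd=g$ and $\|J-I\|<\rho^p<1$.

Choose $\eta\in(0,\rho/4)$ with $\Omega(\rho-4\eta)>\|g-e\|$ and $(\rho-\eta)^p>\|J-I\|$. Mollify the function

$$x\mapsto\min\Big\{1,\ \frac{\Omega((\|x\|-2\eta)_+)}{\Omega(\rho-4\eta)}\Big\}$$

with a smooth probability density supported in $U(0,\eta)$. The resulting function $\mu$ vanishes near $0$, equals $1$ on $U(e,\eta)$, and satisfies $\|\mu'(x)\|\|g-e\|\le\|x\|^p$.

Take $\chi$ from Lemma 3.1, with $(1+\epsilon)\|J-I\|\le(\rho-\eta)^p$, and define

$$G(x)=x+\mu(x)(g-e)+\chi(x-e)(J-I)(x-e).$$

On $U(e,\eta)$ the second term is constant, and off this ball the third term vanishes. Thus $\|G'(x)-I\|\le\|x\|^p$ everywhere. Also, $G(x)=x$ near $0$, and $G(x)=g+J(x-e)$ near $e$. The operator $F(x)=J^{-1}G(x+e)$ has the required properties.

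*Step 2: the first move.* Suppose that $r<1$ is attainable, and fix a method attaining it. Let $w$ be a unit vector with

$$\|rw-d\|<\Omega(r)+r^p\|d\|. \tag{3.2}$$

Step 1 applies to $e=\rho w$ for all $\rho<r$ close to $r$.

Start the method at $x_0=0$ on such a problem. Since it converges to $-e\ne0$, it generates a first nonzero point $v$. Until then it has seen only the germ of $d+x$ at $0$. So $v$ does not depend on $w$ or $\rho$.

We may take $D=U(-e,r'')$ for any $r''>r$. Hence $\|v+e\|\le r$. Letting $\rho\uparrow r$ gives

$$\|v+rw\|\le r\qquad\text{for every unit }w\text{ satisfying (3.2).} \tag{3.3}$$

*Step 3: passage to the limit.* Suppose that $p_j\to p_\infty$, and that a radius $R_j\in(1-j^{-2},1)$ is attainable for the exponent $p_j$.

Let $a$ be a unit vector at which the norm is differentiable, with derivative $\varphi$. Take $d=ja$. For each unit vector $w$,

$$\|R_jw-ja\|-j\to-\varphi(w),\qquad \frac{R_j^{1+p_j}}{1+p_j}+jR_j^{p_j}-j\to\frac1{1+p_\infty}.$$

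So (3.2) holds for large $j$ whenever $\varphi(w)>-1/(1+p_\infty)$. In particular, it holds for $w=a$. Step 2 therefore gives vectors $v_j\ne0$, independent of $w$, such that for each unit $w$,

$$|\varphi(w)|<\frac1{1+p_\infty}\quad\Longrightarrow\quad\|v_j\pm R_jw\|\le R_j\ \text{ for all large }j. \tag{3.4}$$

Suppose first that $X$ is strictly convex. Our hypothesis implies $N\ge2$, so there is a unit $w$ with $\varphi(w)=0$. Then (3.4) forces $v_j=0$, a contradiction. Taking $p_j=p$ proves the second assertion.

If the first assertion fails, we may take $p_\infty=0$. Let $\mathcal N$ be the set of derivatives of the norm at the unit vectors where it is differentiable. These vectors are dense in the sphere, so

$$\|x\|=\sup_{\psi\in\mathcal N}|\psi(x)|\qquad(x\in X). \tag{3.5}$$

Let $\bar v$ be a limit point of $v_j/\|v_j\|$. Let $\psi\in\mathcal N\setminus\{\pm\varphi\}$ be the derivative at a unit vector $w$. The norming functional at $w$ is unique, so $|\varphi(w)|<1$. By (3.4), $\psi(v_j)=0$ for large $j$, and hence $\psi(\bar v)=0$.

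It now follows from (3.5) that $\varphi(\bar v)\ne0$. Thus $\varphi$ is not in the span of $\mathcal N\setminus\{\pm\varphi\}$.

This holds for every $\varphi\in\mathcal N$. Choosing one functional from each pair $\pm\varphi$ therefore gives a linearly independent family. By (3.5), it is a basis $\varphi_1,\dots,\varphi_N$ of the dual space, and $\|x\|=\max_i|\varphi_i(x)|$. So $X$ is isometric to $\ell^\infty_N$, a contradiction. $\square$

**Remark 3.4.**

(a) For $p=1$, the bound $r_0$ in $C(K)$ persists even if $D=X$, $L=L_0$, and the cost is unrestricted. The pointwise operator $F(x)=x^2-1$ satisfies $(\mathcal C_1)$–$(\mathcal C_3)$ with $L_0=L=1$ at both constant solutions $\pm1$. The point $x_0=0$ is at distance $1$ from each.

(b) We do not decide whether the endpoint $r=r_0$ is attainable in $C(K)$.

## 4. Numerical Examples

The first two equations are taken from [3], so that the radii can be compared directly. Both Corollary 2.3 and Theorem 2.4 apply to them.

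**Example 4.1.** On the closed unit ball of $\ell^\infty_3$, consider

$$F(x,y,z)=\Big(e^x-1,\ \frac{e-1}2y^2+y,\ z\Big).$$

Here $x^*=0$, $p=1$, $L_0=e-1$ and $L=e$.

**Example 4.2.** On the closed unit ball of $C[0,1]$, consider

$$F(x)(s)=x(s)-5\int_0^1st\,x(t)^3\,dt .$$

Here $x^*=0$, $p=1$, $L_0=7.5$ and $L=15$.

The radii, rounded to four decimals, are as follows.

| Example | DHM radius reported in [3] | Newton radius $r_1$ | $r_0$ |
|---|---|---|---|
| 4.1 | 0.0819 | 0.3249 | 0.5820 |
| 4.2 | 0.0065 | 0.0667 | 0.1333 |

In Example 4.2 we in fact have $\|F'(x)-I\|\le7.5\|x\|^2$. On $D=\overline U(0,r)$ we may therefore take $L_0=7.5r$. Both methods then converge for every $r<1/\sqrt{7.5}=0.3651\ldots$

**Example 4.3.** Return to (1.3), with $r=q=0.9$ and $x_0=(0.9,-0.9)$. Every nonzero multiple of the Newton correction $d_0=(4.95,\,3.15)$ leads out of the ball. Method (2.11) uses the threshold $q\|d_0\|=4.455$, which gives

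$$S_{4.455}(d_0)=(0.495,\,0),\qquad x_1=(0.405,\,-0.9).$$

The second component of the correction, which had the wrong sign, is discarded. By Theorem 2.4, all later iterates remain in the ball and converge to $0$ with order at least two.
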